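# The Price of Unobserved Controls in Linear-Quadratic Zero-Sum Stochastic Differential Games with Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Yue constructed feedback saddle points for a linear-quadratic (LQ, for short) zero-sum stochastic differential game with a common noisy observation. The filter in their laws is driven by the controls of both players. We determine what is lost when each player sees the observation alone and may use any measurable, non-randomized law of linear growth. Under their assumptions, the best guarantee of the player who held the implicit law differs from the saddle value by exactly the value of a deterministic control problem for an $n\times n$ matrix, where $n$ is the state dimension. This loss vanishes if and only if an $L^2$ gain is at most one. It is infinite if a second gain, restricted to invisible inputs, exceeds one. If the second gain is below one, the unique optimal law is an $n$-dimensional observer. When the two control weights are uniformly definite with the natural signs, we obtain both the upper and the lower value. In a zero-interest instance of their duopoly model, the lower value is $\frac12\log(1+T)$, while the upper value tends to $T/2$ as one observation coefficient grows.

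*Key words:* Stochastic differential game, partial observation, upper and lower values, lower bound, completion of squares.

## 1 Introduction

In a zero-sum stochastic differential game, what a player can guarantee depends on what she knows about the actions of her opponent. These actions are visible in the theory built on the strategies of Elliott and Kalton [7] (see Fleming and Souganidis [8]). They are also visible in the feedback laws with which Yu [17] solved LQ games with complete information. Recently, Yu and Yue [18] carried such laws over to partial observation. In their game, Player 1 chooses $u_1$ to maximize, and Player 2 chooses $u_2$ to minimize,

$$
J=\frac12\mathbb E\Big\{\langle Gx(T),x(T)\rangle+2\langle g,x(T)\rangle+\int_0^T\big[\langle Qx,x\rangle+2\langle Sx,u\rangle+\langle Ru,u\rangle+2\langle q,x\rangle+2\langle\rho,u\rangle\big]dt\Big\},\tag{1}
$$

where $u=(u_1^\top,u_2^\top)^\top$. The state and the common observation satisfy

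$$
dx=[Ax+Bu+b]\,dt+C\,dW+\bar C\,d\bar W,\qquad x(0)=a,\tag{2}
$$

$$
dy=[Hx+h]\,dt+K\,dW,\qquad y(0)=0.\tag{3}
$$

By means of a Riccati equation they obtain a saddle point, whose payoff we denote by $V^*$.

The laws of [18] are evaluated at the Kalman-Bucy estimate of the state. Along the equilibrium, this estimate is a known functional of $y$. After a deviation, computing it requires the control of the opponent, and a firm that watches market prices is seldom told this. We therefore ask whether the results of [18] can be improved so that $V^*$ is guaranteed from $y$ alone and, if not, how much is lost. Three lines of earlier research bear on this question.

The first is the work of Başar [1,2] on games with a common noisy measurement, which is the closest to ours. He obtained certainty-equivalent saddle points under additional existence conditions. For a two-stage game, he also found parameters for which certainty equivalence fails and the maximizer randomizes. We regard the sufficiency part of Corollary 6.6 as due in substance to him. As far as we know, the upper and lower values of the differential game outside the certainty-equivalent regime have not been determined.

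The second is control against both white noise and a worst-case input. Doyle et al. [6] gave necessary conditions and sufficient conditions for a stationary problem with linear controllers. Lee et al. [10] solved a discrete-time version, assuming that a system of coupled Riccati equations has a solution. Our optimality system is a finite-horizon, square-root relative of these equations, and we prove its solvability.

The third is the use of least favourable priors; see Başar and Mintz [3], No and Weissman [12], and Taşkesen et al. [16]. The prior in our lower bound adapts the feedback code of Schalkwijk and Kailath [15], in which the sender keeps transmitting the estimation error of the receiver (see also Sabag et al. [14]).

The contributions of this paper are the following three. They concern measurable laws of linear growth, which may be nonlinear and path dependent, under the assumptions of [18].

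- Under Condition (I) of [18], no law of Player 2 guarantees a cost below $V^*+\mathcal L_1$, where $\mathcal L_1$ is the value of a deterministic matrix control problem. The bound is attained whenever it is finite (Theorem 6.3). A symmetric statement holds under Condition (II).
- Two gains $\sigma_1\le\kappa_1$ govern the loss. It is zero exactly when $\kappa_1\le1$, and infinite when $\sigma_1>1$. When $\sigma_1<1$, the unique optimal law is an $n$-dimensional observer. If both conditions hold and $\kappa_2<1<\kappa_1$, where $\kappa_2$ is the corresponding gain of Player 2, then randomization does not restore $V^*$ (Proposition 6.7).
- In a duopoly where neither firm's control enters the other's state or cost, one firm can destroy almost the entire benefit that its competitor draws from the observation (Proposition 7.1).

The paper proceeds as follows. Section 2 introduces the spaces, and Section 3 formulates the game. Section 4 establishes the separation principle in this formulation. Section 5 studies the deterministic problem. Section 6 proves the lower bound and its sharpness. Section 7 treats the duopoly, and Section 8 concludes.

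## 2 Spaces

Matrices carry the inner product $\langle X,Z\rangle=\operatorname{tr}(X^\top Z)$ and the norm $|\cdot|$. For a function of time, put $\|f\|_t^2:=\int_0^t|f|^2ds$ and $\|f\|:=\|f\|_T$. We write $\gg0$ and $\ll0$ for uniform positive and negative definiteness. The argument $t$ is usually suppressed, and constants $c,c'$ may change from line to line.

Let $(\Omega,\mathcal F,\mathbb Q)$ carry a $(d+\bar d)$-dimensional Brownian motion $(Y,\bar W)$ with augmented natural filtration $\mathbb F$. Let $\mathbb Y=\{\mathcal Y_t\}$ be the augmented filtration of $Y$. We use the following objects.

- $\mathcal E_t(f):=\exp\{\int_0^t\langle f,dY\rangle-\frac12\|f\|_t^2\}$.
- $Y^*_\ell(t):=\sup_{s\le t}|\int_0^s\ell\,dY|_{\mathcal H}$, for a separable Hilbert space $\mathcal H$ and a deterministic $\ell\in L^2(0,T;\mathcal H^d)$.
- $\mathscr S(\mathbb R^k)$ is the set of $\mathbb Y$-progressively measurable, $\mathbb R^k$-valued processes $f$ of *linear growth*. This means that, for some $c\ge0$ and some $\ell$, almost surely

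$$
\|f\|_t\le c+Y_\ell^*(t),\qquad t\in[0,T].\tag{4}
$$

By taking direct sums of Hilbert spaces, we see that $\mathscr S(\mathbb R^k)$ is a linear space. Gronwall's inequality gives the following property.

**(G)** Let $dX=[\alpha X+\beta f+\gamma]dt+\delta\,dY$, where $f\in\mathscr S$, and where $X(0)$, $\alpha,\gamma\in L^1$ and $\beta,\delta\in L^2$ are deterministic. Then $\sup_{s\le t}|X(s)|\le c+Y^*_\ell(t)$ for some $c,\ell$. Hence $\theta X+\theta_0\in\mathscr S$ for all deterministic $\theta,\theta_0\in L^2$.

## 3 Problem formulation

The coefficients are those of [18]. We have $x\in\mathbb R^n$, $y\in\mathbb R^d$ and $u_i\in\mathbb R^{k_i}$. All coefficients are deterministic. The functions $A,B,C,\bar C,H,K,Q,S,R$ are bounded, $b,h,q\in L^1$, and $\rho\in L^2$. The matrices $G,Q,R$ are symmetric, and

$$
B=(B_1,B_2),\qquad R=\begin{pmatrix}R_{11}&R_{21}^\top\\R_{21}&R_{22}\end{pmatrix}.
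$$

We keep the labels of [18] for assumptions and conditions.

**Assumption (H1)** $K$ has a bounded inverse.

Put $\bar H:=K^{-1}H$ and $M:=\bar H^\top\bar H$. We realize the observation on the reference space as $y:=\int_0^\cdot h\,ds+\int_0^\cdot K\,dY$, so that its filtration is $\mathbb Y$.

**Definition 3.1.** An *output feedback law* (a law, for short) of Player $i$ is an element of $\mathscr S_i:=\mathscr S(\mathbb R^{k_i})$.

For example, every non-anticipative Borel functional with $|u_i(t)|\le c(1+\sup_{s\le t}|y(s)|)$ is a law. So is the output of every linear filter as in (G).

For $u=(u_1,u_2)\in\mathscr S_1\times\mathscr S_2$, let $x^u$ solve

$$
dx^u=[(A-C\bar H)x^u+Bu+b]\,dt+C\,dY+\bar C\,d\bar W,\qquad x^u(0)=a.\tag{5}
$$

Following Beneš [4], set $d\mathbb P^u:=\mathcal E_T(\bar Hx^u)\,d\mathbb Q$ and $W^u:=Y-\int_0^\cdot\bar Hx^uds$.

**Lemma 3.2.** *Let (H1) hold, and let $u$ satisfy (4) with $(c,\ell)$. Then $\mathbb P^u$ is a probability under which $(W^u,\bar W)$ is a Brownian motion. For every $\ell'$ and $1\le r<\infty$, the $L^r(\mathbb P^u)$ norms of $\sup_t|x^u(t)|$ and $Y^*_{\ell'}(T)$ are at most $c'(1+c)$, where $c'$ depends only on $r,\ell,\ell'$ and the coefficients.*

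*Proof.* Gronwall's inequality gives

$$
\sup_{s\le t}|x^u(s)|\le c'\Big(1+c+Y^*_{\ell\oplus C}(t)+\sup_{s\le T}\Big|\int_0^s\bar C\,d\bar W\Big|\Big).
$$

By Fernique's theorem, $\mathbb E^{\mathbb Q}\exp(\varepsilon\sup_t|x^u|^2)<\infty$ for some $\varepsilon>0$. Novikov's condition therefore holds on short intervals, and the first claim follows from [9, Corollary 3.5.14] and Girsanov's theorem. Next, for every $\ell'$,

$$
Y^*_{\ell'}(t)\le\sup_{s\le T}\Big|\int_0^s\ell'dW^u\Big|+\int_0^t|\ell'|\,|\bar Hx^u|\,ds.
$$

Insert this, with $\ell'=\ell\oplus C$, into the first display and apply Gronwall's inequality again. This bounds the moments of $\sup_t|x^u|$, and then those of each $Y^*_{\ell'}(T)$. $\square$

Thus (2) and (3) hold under $\mathbb P^u$ with $W=W^u$, and $J(u_1,u_2)$ is defined by (1) with the expectation $\mathbb E^u$. A deviation changes the distribution of the observed path, but not the functional that the opponent applies to it.

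**Problem (OF)** Find the upper and lower values

$$
V^+:=\inf_{u_2\in\mathscr S_2}\sup_{u_1\in\mathscr S_1}J(u_1,u_2),\qquad V^-:=\sup_{u_1\in\mathscr S_1}\inf_{u_2\in\mathscr S_2}J(u_1,u_2).
$$

A law that attains the outer infimum or supremum is called *optimal*.

## 4 Filtering and separation

Let $\Sigma$ solve the filtering Riccati equation

$$
\dot\Sigma=(A-C\bar H)\Sigma+\Sigma(A-C\bar H)^\top-\Sigma M\Sigma+\bar C\bar C^\top,\qquad\Sigma(0)=0,\tag{6}
$$

and put $D:=C+\Sigma\bar H^\top$. Define $\widehat x^u$ and $\widehat W^u$ by

$$
d\widehat x^u=[A\widehat x^u+Bu+b]\,dt+D\,d\widehat W^u,\quad\widehat x^u(0)=a,\qquad\widehat W^u:=Y-\int_0^\cdot\bar H\widehat x^uds.\tag{7}
$$

The next result belongs to conditionally Gaussian filtering [11]. We include a proof because our closed loops need not have strong solutions.

**Proposition 4.1.** *Let (H1) hold and $u\in\mathscr S_1\times\mathscr S_2$. Then $\widehat x^u(t)=\mathbb E^u[x^u(t)\,|\,\mathcal Y_t]$, with error covariance $\Sigma(t)$. The process $\widehat W^u$ is a $(\mathbb P^u,\mathbb Y)$-Brownian motion, and the density of $\mathbb P^u$ with respect to $\mathbb Q$ on $\mathcal Y_t$ is $\mathcal E_t(\bar H\widehat x^u)$.*

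*Proof.* The error $\widetilde x:=x^u-\widehat x^u$ satisfies

$$
d\widetilde x=(A-D\bar H)\widetilde x\,dt-\Sigma\bar H^\top dW^u+\bar C\,d\bar W,\qquad\widetilde x(0)=0.
$$

By (6), its covariance is $\Sigma$. Fix $t$ and $\theta\in\mathbb R^n$, and let $-\dot\phi=(A-D\bar H)^\top\phi$ with $\phi(t)=\theta$. Then $\langle\theta,\widetilde x(t)\rangle=I_1-I_2$, where

$$
I_1:=\int_0^t\langle\bar C^\top\phi,d\bar W\rangle,\qquad I_2:=\int_0^t\langle\bar H\Sigma\phi,dW^u\rangle.
$$

Equation (6) also gives $\frac d{ds}(\Sigma\phi)=(A-C\bar H)\Sigma\phi+\bar C\bar C^\top\phi$. Hence shifting $\bar W$ by $\varepsilon\int_0^{\cdot\wedge t}\bar C^\top\phi\,ds$, with $Y$ fixed, leaves $u$ unchanged and adds $\varepsilon\Sigma\phi$ to $x^u$ on $[0,t]$. For bounded $\mathcal Y_t$-measurable $\xi$, the Cameron-Martin formula under $\mathbb Q$, applied to $\xi\mathcal E_t(\bar Hx^u)$, yields

$$
\mathbb E^u\big[\xi e^{\varepsilon I_2-\varepsilon^2\|\bar H\Sigma\phi\|_t^2/2}\big]=\mathbb E^u\big[\xi e^{\varepsilon I_1-\varepsilon^2\|\bar C^\top\phi\|_t^2/2}\big].
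$$

Both $I_1$ and $I_2$ are Gaussian under $\mathbb P^u$, so we may differentiate at $\varepsilon=0$. This gives $\mathbb E^u[\xi\langle\theta,\widetilde x(t)\rangle]=0$, which proves the first claim.

It follows that $\widehat W^u=W^u+\int_0^\cdot\bar H\widetilde x\,ds$ is a $\mathbb Y$-martingale, and so a Brownian motion by Lévy's theorem. Finally, the density process on $\mathbb Y$ is a positive martingale of a Brownian filtration, so it equals $\mathcal E_t(f)$ for some $f$. Girsanov's theorem and uniqueness of the semimartingale decomposition of $Y$ give $f=\bar H\widehat x^u$. $\square$

Consequently $J=\widehat J+\widetilde J$, where $\widehat J$ is (1) with $\widehat x^u$ in place of $x^u$, and

$$
\widetilde J:=\frac12\Big\{\operatorname{tr}(G\Sigma(T))+\int_0^T\operatorname{tr}(Q\Sigma)\,dt\Big\}.
$$

## 5 An auxiliary deterministic problem

Let $\mathbf A,\mathbf B,\mathbf N$ be bounded deterministic functions of sizes $n\times n$, $n\times k$ and $k'\times n$. For $r\ge1$ and $U\in L^2(0,T;\mathbb R^{k\times r})$, consider

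$$
\dot Z=\Big(\mathbf A-\frac12ZZ^\top M\Big)Z+\mathbf BU,\qquad Z(0)=0\in\mathbb R^{n\times r},\tag{8}
$$

$$
\Phi_\lambda(U):=\frac12\big(\|\mathbf NZ\|^2-\lambda\|U\|^2\big).\tag{9}
$$

Since $\frac d{dt}|Z|^2=2\langle Z,\mathbf AZ+\mathbf BU\rangle-|\bar HZZ^\top|^2$, the solution is global and

$$
\sup_t|Z(t)|+\|\bar HZZ^\top\|\le c\|U\|.\tag{10}
$$

The functional $\Phi_\lambda$ is unchanged if we append a zero column to $U$, or multiply $U$ on the right by a constant orthogonal matrix. Define

$$
\mathcal L(\lambda):=\sup_{U\in L^2(0,T;\mathbb R^{k\times n})}\Phi_\lambda(U),\qquad\mathcal L:=\mathcal L(1)\in[0,\infty].\tag{11}
$$

For $v\in L^2(0,T;\mathbb R^k)$, let $z^v$ solve $\dot z=\mathbf Az+\mathbf Bv$ with $z(0)=0$. We introduce the gains

$$
\begin{aligned}
\kappa&:=\sup\{\|\mathbf Nz^v\|:\ \|v\|\le1\},\\
\sigma&:=\sup\{\|\mathbf Nz^v\|_t:\ t\in[0,T],\ \|v\|_t\le1,\ \|\bar Hz^v\|_t=0\}.
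\end{aligned}\tag{12}
$$

Clearly $\sigma\le\kappa$. The inputs that define $\sigma$ leave no trace in the observation up to time $t$, like the undetectable attacks of [13].

For a solution $Z$ of (8), let $\Psi$ solve

$$
\dot\Psi=\tfrac12Z^\top MZ\,\Psi,\qquad\Psi(0)=I_r.\tag{13}
$$

**Lemma 5.1.** *Suppose that $\|\mathbf Nz^v\|_t^2\le\lambda\|v\|_t^2+c\|\bar Hz^v\|_t^2$ for all $t$ and $v$. Then $\|\mathbf NZ\|^2\le\lambda\|U\|^2+c\|\bar HZ\|^2$, with the same constants, for all $r$ and $U$.*

*Proof.* The matrices $z:=Z\Psi$ and $v:=U\Psi$ satisfy $\dot z=\mathbf Az+\mathbf Bv$. Applying the hypothesis to $v\theta$ for each $\theta\in\mathbb R^r$, we see that

$$
\Pi(t):=\int_0^t\big(\lambda v^\top v+c\,z^\top Mz-z^\top\mathbf N^\top\mathbf Nz\big)ds
$$

is positive semi-definite. Since $\frac d{dt}(\Psi^\top\Psi)=z^\top Mz$, the positive definite matrix $\Lambda:=(\Psi^\top\Psi)^{-1}$ is non-increasing. Therefore

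$$
\lambda\|U\|^2+c\|\bar HZ\|^2-\|\mathbf NZ\|^2=\int_0^T\langle\dot\Pi,\Lambda\rangle dt=\langle\Pi(T),\Lambda(T)\rangle-\int_0^T\langle\Pi,\dot\Lambda\rangle dt\ge0.\qquad\square
$$

**Proposition 5.2.** *(a) If $\|\mathbf Nz^v\|_t>\|v\|_t$, then, with the convention $1/0=\infty$,*

$$
\mathcal L\ge\frac{(\|\mathbf Nz^v\|_t-\|v\|_t)^2}{2\|\bar Hz^v\|_t^2}.\tag{14}
$$

*In that case there are also controls $U$ of arbitrarily small norm with $\Phi_1(U)>0$.*

*(b) $\mathcal L=0$ if and only if $\kappa\le1$. If $\sigma>1$, then $\mathcal L=\infty$.*

*(c) If $\lambda>\sigma^2$, then $\Phi_\lambda$ attains its maximum for every $r$.*

*Proof.* (a) We may assume that $v=0$ after time $t$. For $s>0$, put $\omega(\tau):=s(1+s^2\|\bar Hz^v\|_\tau^2)^{-1/2}$. Then $U=\omega v$ and $Z=\omega z^v$ solve (8) with $r=1$, and

$$
2\Phi_1(U)\ge s^2\Big[\frac{\|\mathbf Nz^v\|_t^2}{1+s^2\|\bar Hz^v\|_t^2}-\|v\|_t^2\Big].
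$$

This is positive for small $s$. To obtain (14), choose $s$ so that the denominator equals $\|\mathbf Nz^v\|_t/\|v\|_t$. If $\|\bar Hz^v\|_t=0$, let $s\to\infty$ instead.

(b) If $\kappa\le1$, causality allows us to apply Lemma 5.1 with $\lambda=1$ and $c=0$. The other assertions follow from (a).

(c) Fix $\lambda'\in(\sigma^2,\lambda)$. We claim that the hypothesis of Lemma 5.1 holds for $\lambda'$ and some $c>0$. Otherwise there are $t_j$ and $v_j$, with $v_j$ supported in $[0,t_j]$ and $\|v_j\|=1$, such that

$$
\|\mathbf Nz^{v_j}\|_{t_j}^2>\lambda'+j\|\bar Hz^{v_j}\|^2_{t_j}.
$$

Along a subsequence, $t_j\to t$, $v_j\to v$ weakly, and $z^{v_j}\to z^v$ uniformly. Then $\|v\|_t\le1$, $\|\bar Hz^v\|_t=0$ and $\|\mathbf Nz^v\|_t^2\ge\lambda'$, contrary to (12).

Since $|\bar HZ|^2=\langle\bar HZZ^\top,\bar H\rangle$, estimate (10) gives $\|\bar HZ\|^2\le c\|U\|$. Hence

$$
2\Phi_\lambda(U)\le c\|U\|-(\lambda-\lambda')\|U\|^2.
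$$

A maximizing sequence is therefore bounded, and we may assume that it converges weakly. By (8), (10) and the Arzelà-Ascoli theorem, the states converge uniformly to the state of the limit. Weak lower semicontinuity of the norm finishes the proof. $\square$

The problem (11) is not concave. To obtain a global certificate of optimality we add one spare column, a device borrowed from the low-rank method of Burer and Monteiro [5].

**Proposition 5.3.** *Let $\lambda>\sigma^2$. Let $U$ attain $\mathcal L(\lambda)$, let $Z$ be its state, and put $L:=ZZ^\top\bar H^\top$. Then there is an $\mathbb R^{n\times n}$-valued function $X$ such that*

$$
-\dot X=(\mathbf A-L\bar H)^\top X+\mathbf N^\top\mathbf NZ-\tfrac12XZ^\top MZ,\qquad X(T)=0,\qquad\lambda U=\mathbf B^\top X.\tag{15}
$$

*Moreover, for every $v\in L^2(0,T;\mathbb R^k)$,*

$$
\dot z=(\mathbf A-L\bar H)z+\mathbf Bv,\quad z(0)=0\quad\Longrightarrow\quad\|\mathbf Nz\|^2\le\lambda\|v\|^2.\tag{16}
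$$

*Proof.* We proceed in three steps.

(i) *A maximizer with any number $r$ of columns satisfies (15).* Let $X$ solve the adjoint equation

$$
-\dot X=\mathbf A^\top X+\mathbf N^\top\mathbf NZ-\tfrac12\big[XZ^\top MZ+MZX^\top Z+MZZ^\top X\big],\qquad X(T)=0.
$$

The gradient of $\Phi_\lambda$ is $\mathbf B^\top X-\lambda U$, and it vanishes at a maximizer. It follows that

$$
\frac d{dt}(Z^\top X)=\lambda U^\top U-Z^\top\mathbf N^\top\mathbf NZ+\tfrac12\big[Z^\top X\,Z^\top MZ+Z^\top MZ\,X^\top Z\big].
$$

The right side is symmetric and $X(T)=0$. Thus $Z^\top X=X^\top Z$, and the adjoint equation becomes (15).

(ii) *The maximum with $r=n+1$ equals $\mathcal L(\lambda)$.* Take a maximizer with $n+1$ columns, and a unit vector $\theta\in\mathbb R^{n+1}$ with $X(0)\theta=0$. Multiply (8) and (15) on the right by $\theta$. The pair $(Z\theta,X\theta)$ then solves a homogeneous linear system with zero initial value. Hence it vanishes, and so does $U\theta$. After a constant rotation, the last column of $U$ is zero and may be deleted.

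(iii) *Inequality (16) holds.* Let $U$ have $n$ columns and attain $\mathcal L(\lambda)$. Let

$$
\dot z_\varepsilon=\big(\mathbf A-L\bar H-\tfrac12z_\varepsilon z_\varepsilon^\top M\big)z_\varepsilon+\varepsilon\mathbf Bv,\qquad z_\varepsilon(0)=0.
$$

The matrix $\mathcal Z:=(Z,z_\varepsilon)$ satisfies

$$
\dot{\mathcal Z}=\big(\mathbf A-\tfrac12\mathcal Z\mathcal Z^\top M\big)\mathcal Z+\mathbf B(U,\varepsilon v)+\mathcal Z\Xi,\qquad\Xi:=\frac12\begin{pmatrix}0&-Z^\top Mz_\varepsilon\\z_\varepsilon^\top MZ&0\end{pmatrix}.
$$

As $\Xi$ is skew-symmetric, the solution of $\dot O=-\Xi O$, $O(0)=I$, is orthogonal. Then $\mathcal ZO$ solves (8) with the control $(U,\varepsilon v)O$, whose payoff is

$$
\mathcal L(\lambda)+\tfrac12\big(\|\mathbf Nz_\varepsilon\|^2-\lambda\varepsilon^2\|v\|^2\big).
$$

Step (ii) gives $\|\mathbf Nz_\varepsilon\|^2\le\lambda\varepsilon^2\|v\|^2$. As in (10), $z_\varepsilon=O(\varepsilon)$, so $z_\varepsilon/\varepsilon\to z$ uniformly. This proves (16). $\square$

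## 6 Completion of squares and values

**Assumption (H2)** $R$ has a bounded inverse.

**Assumption (H3)** With $\Theta:=B^\top P+S$, the following equation has a bounded symmetric solution on $[0,T]$:

$$
-\dot P=PA+A^\top P+Q-\Theta^\top R^{-1}\Theta,\qquad P(T)=G.
$$

With $\nu:=B^\top p+\rho$, let $-\dot p=A^\top p+Pb+q-\Theta^\top R^{-1}\nu$ and $p(T)=g$. We split $\Theta$ and $\nu$ into blocks $\Theta_i,\nu_i$ in the same way as $u$. The saddle value of [18] is

$$
V^*:=\widetilde J+\frac12\Big\{\langle P(0)a,a\rangle+2\langle p(0),a\rangle+\int_0^T\big[2\langle p,b\rangle+\operatorname{tr}(DD^\top P)-\langle R^{-1}\nu,\nu\rangle\big]dt\Big\}.
$$

Apply Itô's formula to $\langle P\widehat x^u,\widehat x^u\rangle+2\langle p,\widehat x^u\rangle$, as in [18, Eq. (36)]. By Lemma 3.2 and Proposition 4.1, every pair of laws satisfies

$$
J(u)=V^*+\frac12\mathbb E^u\int_0^T\langle R\eta,\eta\rangle\,dt,\qquad\eta:=u+R^{-1}(\Theta\widehat x^u+\nu).\tag{17}
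$$

### 6.1 The upper value

**Condition (I)** $R_{11}\ll0$ and $\widehat R_2:=R_{22}-R_{21}R_{11}^{-1}R_{21}^\top\gg0$.

This condition implies (H2). The explicit and implicit laws of [18, Theorem 5.2] are

$$
\begin{aligned}
\varphi_1(x,u_2)&:=-R_{11}^{-1}\big[R_{21}^\top u_2+\Theta_1x+\nu_1\big],\\
\psi_2(x)&:=-\widehat R_2^{-1}\big[\Theta_2x+\nu_2-R_{21}R_{11}^{-1}(\Theta_1x+\nu_1)\big].
\end{aligned}
$$

Block diagonalization of $R$ turns (17) into

$$
J(u)=V^*+\tfrac12\mathbb E^u\big[\|w\|^2-\|v\|^2\big],\tag{18}
$$

where

$$
v:=(-R_{11})^{1/2}[u_1-\varphi_1(\widehat x^u,u_2)],\qquad w:=\widehat R_2^{1/2}[u_2-\psi_2(\widehat x^u)].
$$

In this subsection we apply Section 5 to

$$
\mathbf A_1:=A-B_1R_{11}^{-1}\Theta_1-D\bar H,\quad\mathbf B_1:=B_1(-R_{11})^{-1/2},\quad\mathbf N_1:=\widehat R_2^{-1/2}(\Theta_2-R_{21}R_{11}^{-1}\Theta_1),\tag{19}
$$

and denote the quantities (11) and (12) by $\mathcal L_1,\kappa_1,\sigma_1$.

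Player 2 cannot run the filter (7), because it contains $u_1$. For a bounded deterministic gain $L$, she can run the observer

$$
dm=[Am+B_1\varphi_1(m,u_2)+B_2u_2+b]\,dt+(D+L)(dY-\bar Hm\,dt),\qquad m(0)=a.\tag{20}
$$

Its error $e:=\widehat x^u-m$ satisfies

$$
de=[(\mathbf A_1-L\bar H)e+\mathbf B_1v]\,dt-L\,d\widehat W^u,\qquad e(0)=0,\tag{21}
$$

and

$$
w=w_0+\mathbf N_1e,\qquad w_0:=\widehat R_2^{1/2}[u_2-\psi_2(m)].\tag{22}
$$

Closing (20) with $u_2=\psi_2(m)$ defines a process $u_2^L$, which is a law by (G).

The law $u_2^0$ simply presumes that Player 1 obeys $\varphi_1$. Against it, Player 1 can realize any deterministic $v$ and receive $V^*+\frac12(\|\mathbf N_1z^v\|^2-\|v\|^2)$. This is unbounded if $\kappa_1>1$. The next lemma gives a bound for every law of Player 2.

**Lemma 6.1.** *Let (H1), (H3) and Condition (I) hold. Let $u_2\in\mathscr S_2$ and $U\in L^2(0,T;\mathbb R^{k_1\times n})$. Define $m$ and $w_0$ with $L=ZZ^\top\bar H^\top$. Then*

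$$
\sup_{u_1\in\mathscr S_1}J(u_1,u_2)\ge V^*+\Phi_1(U)+\frac12\mathbb E^{\mathbb Q}\int_0^T\mathcal E_t(\bar Hm)\,|w_0(t)|^2dt.\tag{23}
$$

*Proof.* Write $d\mathcal I:=dY-\bar Hm\,dt$. For $\zeta\in\mathbb R^n$, define

$$
\begin{aligned}
&d\chi^\zeta=\tfrac12Z^\top MZ\chi^\zeta\,dt-Z^\top\bar H^\top d\mathcal I,\qquad\chi^\zeta(0)=\zeta,\\
&u_1^\zeta:=\varphi_1(m+Z\chi^\zeta,u_2)+(-R_{11})^{-1/2}U\chi^\zeta.
\end{aligned}\tag{24}
$$

By (G), $u_1^\zeta\in\mathscr S_1$. From (8),

$$
d(Z\chi^\zeta)=(\mathbf A_1Z+\mathbf B_1U)\chi^\zeta dt-L\,d\mathcal I.
$$

Adding (20), we find that $\widehat x^\zeta:=m+Z\chi^\zeta$ is the solution of (7) for the pair $(u_1^\zeta,u_2)$. For this pair, therefore,

$$
v=U\chi^\zeta,\qquad w=w_0+\mathbf N_1Z\chi^\zeta.
$$

The processes $m$ and $w_0$ do not depend on $\zeta$, and $\chi^\zeta=\Psi\zeta+\chi^0$ with $\Psi$ as in (13). Liouville's formula gives $\log\det\Psi(t)=\frac12\|\bar HZ\|_t^2$. Applying Itô's formula to $|\chi^\zeta|^2$, we get

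$$
\log\frac{\mathcal E_t(\bar H\widehat x^\zeta)}{\mathcal E_t(\bar Hm)}=\int_0^t\langle\bar HZ\chi^\zeta,d\mathcal I\rangle-\frac12\|\bar HZ\chi^\zeta\|_t^2=\frac{|\zeta|^2-|\chi^\zeta(t)|^2}2+\log\det\Psi(t).
$$

All terms are polynomials in $\zeta$, so one null set serves for every $\zeta$. Let $\mu$ be the standard Gaussian measure on $\mathbb R^n$. For Borel $F\ge0$, the change of variables $\zeta\mapsto\chi^\zeta(t)$ now yields, path by path,

$$
\int F(\chi^\zeta(t))\,\mathcal E_t(\bar H\widehat x^\zeta)\,\mu(d\zeta)=\mathcal E_t(\bar Hm)\int F\,d\mu.\tag{25}
$$

Taking $F=1$ and using Proposition 4.1 shows that $\mathbb E^{\mathbb Q}\mathcal E_t(\bar Hm)=1$. By the same proposition, (25) and Tonelli's theorem,

$$
\begin{aligned}
\int\mathbb E^{(u_1^\zeta,u_2)}\|v\|^2\,\mu(d\zeta)&=\|U\|^2,\\
\int\mathbb E^{(u_1^\zeta,u_2)}\|w\|^2\,\mu(d\zeta)&=\|\mathbf N_1Z\|^2+\mathbb E^{\mathbb Q}\int_0^T\mathcal E_t(\bar Hm)|w_0|^2dt.
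\end{aligned}
$$

By (18), the right side of (23) is the $\mu$-average of $J(u_1^\zeta,u_2)$. The supremum is at least this average. $\square$

**Lemma 6.2.** *Let $\lambda>0$, and let $(U,Z,X)$ and $L=ZZ^\top\bar H^\top$ satisfy (8), (15) and (16) for the data (19). On any filtered probability space, let $\widehat W$ be a Brownian motion, let $v$ be progressively measurable with $\mathbb E\|v\|^2<\infty$, and let $e$ solve (21) driven by $\widehat W$. Then*

$$
\mathbb E\big[\|\mathbf N_1e\|^2-\lambda\|v\|^2\big]\le2\Phi_\lambda(U).
$$

*Proof.* Enlarge the space, and the initial $\sigma$-field, by an independent standard Gaussian vector $\chi(0)$. Let

$$
d\chi=-\tfrac12Z^\top MZ\chi\,dt-Z^\top\bar H^\top d\widehat W.
$$

The covariance equation gives $\mathbb E[\chi\chi^\top]\equiv I$. By (8), $e^*:=Z\chi$ solves (21) with the input $v^*:=U\chi$. Hence $\mathbb E[\|\mathbf N_1e^*\|^2-\lambda\|v^*\|^2]=2\Phi_\lambda(U)$.

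By (15), the process $\xi:=X\chi$ satisfies $\xi(T)=0$, $\mathbf B_1^\top\xi=\lambda v^*$, and

$$
d\xi=-\big[(\mathbf A_1-L\bar H)^\top\xi+\mathbf N_1^\top\mathbf N_1e^*\big]dt-XZ^\top\bar H^\top d\widehat W.
$$

The difference $e-e^*$ solves the ordinary differential equation in (16) with the input $v-v^*$. Itô's formula for $\langle\xi,e-e^*\rangle$ gives

$$
\mathbb E\int_0^T\big[\langle\mathbf N_1e^*,\mathbf N_1(e-e^*)\rangle-\lambda\langle v^*,v-v^*\rangle\big]dt=0.
$$

Expanding the squares, we obtain

$$
\mathbb E\big[\|\mathbf N_1e\|^2-\lambda\|v\|^2\big]=2\Phi_\lambda(U)+\mathbb E\big[\|\mathbf N_1(e-e^*)\|^2-\lambda\|v-v^*\|^2\big].
$$

The last term is non-positive by (16). $\square$

**Theorem 6.3.** *Let (H1), (H3) and Condition (I) hold. Then*

$$
V^+=V^*+\mathcal L_1.\tag{26}
$$

*Moreover, the following statements hold.*

*(a) $V^+=V^*$ if and only if $\kappa_1\le1$. We have $V^+<\infty$ if $\sigma_1<1$, and $V^+=\infty$ if $\sigma_1>1$.*

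*(b) If $V^+<\infty$, then Player 2 has an optimal law.*

*(c) If $\sigma_1<1$, the optimal law is unique up to null sets. It is $u_2^L$ with $L=ZZ^\top\bar H^\top$, where $Z$ is the state of any control attaining $\mathcal L_1$. If $\kappa_1\le1$, the unique optimal law is $u_2^0$.*

*Proof.* There are three steps.

(i) *The lower bound.* Taking the supremum over $U$ in (23) gives $V^+\ge V^*+\mathcal L_1$. We may now assume that $\mathcal L_1<\infty$. Then $\sigma_1\le1$ by Proposition 5.2(b).

(ii) *The cases $\sigma_1<1$ and $\kappa_1\le1$.* In the first case, take a maximizer $U$ and apply Proposition 5.3 with $\lambda=1$. In the second case, take $U=0$ and $Z=X=0$, for which (15) and (16) are immediate. By (18), (22) and Lemma 6.2,

$$
J(u_1,u_2^L)\le V^*+\mathcal L_1\qquad\text{for all }u_1\in\mathscr S_1.
$$

Conversely, if $u_2$ is optimal, then (23) forces $w_0=0$ almost everywhere. Thus $u_2=\psi_2(m)$, that is, $u_2=u_2^L$.

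(iii) *The case $\sigma_1=1$.* Let $\lambda_j\downarrow1$, and let $L_j$ be a gain given by Proposition 5.3 for $\lambda_j$. For $(\widehat W,v)$ as in Lemma 6.2, put $d\mathcal I:=d\widehat W+\bar Hz^vdt$. The solution of (21) with the gain $L_j$ is $e_j=z^v-f_j$, where

$$
df_j=(\mathbf A_1-L_j\bar H)f_j\,dt+L_j\,d\mathcal I,\qquad f_j(0)=0.
$$

Hence $\mathbf N_1f_j=F_j*d\mathcal I$ for a bounded deterministic kernel $F_j$, where $(F*d\mathcal I)(t):=\int_0^tF(t,s)\,d\mathcal I(s)$. Since $\mathcal L_1(\lambda_j)\le\mathcal L_1$, Lemma 6.2 gives

$$
\mathbb E\|\mathbf N_1z^v-F_j*d\mathcal I\|^2\le2\mathcal L_1+\lambda_j\mathbb E\|v\|^2.
$$

The choice $v=0$ shows that the kernels $F_j$ are bounded in $L^2(\{0\le s\le t\le T\})$. Let $F$ be a weak limit point. For fixed $(\widehat W,v)$, the left side is a continuous convex function of the kernel, and so it is weakly lower semicontinuous. Thus, for all $(\widehat W,v)$,

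$$
\mathbb E\|\mathbf N_1z^v-F*d\mathcal I\|^2\le2\mathcal L_1+\mathbb E\|v\|^2.\tag{27}
$$

Now close (20), with $L=0$, by

$$
u_2:=\psi_2(m)-\widehat R_2^{-1/2}\,F*(dY-\bar Hm\,ds).
$$

Extend $F$ by zero to $[0,T]^2$. The process $F*dY$ satisfies (4) with $\mathcal H=L^2(0,T;\mathbb R^{k_2})$ and $\ell(s)=F(\cdot,s)$. The remaining integral is bounded by $c\|F(t,\cdot)\|\sup_{s\le t}|m(s)|$. Picard iteration and Gronwall's inequality therefore give a unique solution $m$ and show that $u_2\in\mathscr S_2$.

Against any $u_1$, equation (21) gives $e=z^v$. Hence $dY-\bar Hm\,dt=d\mathcal I$ with $\widehat W=\widehat W^u$, and $w=\mathbf N_1z^v-F*d\mathcal I$. By (18) and (27), $J(u_1,u_2)\le V^*+\mathcal L_1$.

This proves (26), (b) and (c). Statement (a) follows from Proposition 5.2. $\square$

### 6.2 The lower value

**Condition (II)** $R_{22}\gg0$ and $\widehat R_1:=R_{11}-R_{21}^\top R_{22}^{-1}R_{21}\ll0$.

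Let $\mathcal L_2,\kappa_2,\sigma_2$ be the quantities (11) and (12) for

$$
\mathbf A_2:=A-B_2R_{22}^{-1}\Theta_2-D\bar H,\quad\mathbf B_2:=B_2R_{22}^{-1/2},\quad\mathbf N_2:=(-\widehat R_1)^{-1/2}(\Theta_1-R_{21}^\top R_{22}^{-1}\Theta_2).
$$

Exchanging the players and replacing $J$ by $-J$ gives the following result.

**Theorem 6.4.** *Let (H1), (H3) and Condition (II) hold. Then $V^-=V^*-\mathcal L_2$, and the counterparts of Theorem 6.3(a)–(c) hold for Player 1.*

Condition (I) alone allows $R_{22}$ to be negative, for example when $R_{11}=R_{22}=-1$ and $R_{21}=2$. In that situation, no output feedback law can replace the explicit law of Player 1.

**Proposition 6.5.** *Let (H1) hold. If $R_{22}$ fails to be positive semi-definite on a set of positive measure, then $V^-=-\infty$.*

*Proof.* Choose a bounded deterministic $\theta$ with $\beta:=\int_0^T\langle R_{22}\theta,\theta\rangle dt<0$. Fix $u_1\in\mathscr S_1$ and $s>0$. Let $r_j$ be the Rademacher functions on $[0,T]$, and put $u^j:=(u_1,sr_j\theta)$ and $u^0:=(u_1,0)$.

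By (5), $x^{u^j}-x^{u^0}$ is deterministic and tends to zero uniformly. Hence the densities of $\mathbb P^{u^j}$ converge to that of $\mathbb P^{u^0}$ in probability, and in $L^1(\mathbb Q)$ by Scheffé's lemma. Let $\mathcal C_j$ be the pathwise payoff of $u^j$. Since $r_j\to0$ weakly and $r_j^2=1$, we have $\mathcal C_j\to\mathcal C_0+s^2\beta/2$ almost surely.

Lemma 3.2 bounds $\mathbb E^{u^j}[\mathcal C_j^2]$ uniformly in $j$. By the Cauchy-Schwarz inequality, the products of $\mathcal C_j$ with the densities are uniformly integrable. Thus $J(u^j)\to J(u^0)+s^2\beta/2$. Now let $s\to\infty$. $\square$

### 6.3 The case where both conditions hold

Conditions (I) and (II) hold together exactly when $R_{11}\ll0$ and $R_{22}\gg0$. As in [18], this is called Condition (I & II).

**Corollary 6.6.** *Let (H1), (H3) and Condition (I & II) hold. Then*

$$
V^+-V^-=\mathcal L_1+\mathcal L_2.
$$

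*The game has a value if and only if $\kappa_1\le1$ and $\kappa_2\le1$. In that case the value is $V^*$, and the unique saddle point is $u=-R^{-1}(\Theta m+\nu)$, where*

$$
dm=[Am-BR^{-1}(\Theta m+\nu)+b]\,dt+D(dY-\bar Hm\,dt),\qquad m(0)=a.
$$

*Proof.* Combine Theorems 6.3 and 6.4. The pair $(\varphi_1(m,\psi_2(m)),\psi_2(m))$ equals $-R^{-1}(\Theta m+\nu)$, and the same holds with the players exchanged. So both closed observers with $L=0$ reduce to the stated equation. $\square$

One may hope to recover $V^*$ by allowing private randomization. The next result shows that this fails in general. Recall that $\mu$ is the standard Gaussian measure on $\mathbb R^n$.

**Proposition 6.7.** *Let (H1), (H3) and Condition (I & II) hold, and let $\kappa_2<1<\kappa_1$. Then there are $\varepsilon>0$ and a family $\{u_1^\zeta\}_{\zeta\in\mathbb R^n}\subset\mathscr S_1$ such that*

$$
\int J(u_1^\zeta,u_2)\,\mu(d\zeta)\ge V^*+\varepsilon\qquad\text{for every }u_2\in\mathscr S_2.
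$$

*Proof.* By Proposition 5.2(a), we can choose $U$ with $\varepsilon:=\Phi_1(U)>0$ and with $\|U\|\le1$ as small as we wish. Put $L=ZZ^\top\bar H^\top$. Let $m$, $\chi^\zeta$ and $u_1^\zeta$ be the processes (20) and (24) built for the fixed law $u_2^L$.

Write an arbitrary law as $u_2=u_2^L+\delta$. The filter for $(u_1^\zeta,u_2)$ is $m+Z\chi^\zeta+\xi$, where $\dot\xi=(A-D\bar H)\xi+B_2\delta$ and $\xi(0)=0$. In (18) we then have $v=U\chi^\zeta+v_\delta$ and $w=\mathbf N_1Z\chi^\zeta+w_\delta$, with

$$
v_\delta:=-(-R_{11})^{-1/2}(R_{21}^\top\delta+\Theta_1\xi),\qquad w_\delta:=\widehat R_2^{1/2}\delta+\mathbf N_1\xi.
$$

Put $v':=R_{22}^{-1/2}(R_{22}\delta+\Theta_2\xi)$, so that $\dot\xi=\mathbf A_2\xi+\mathbf B_2v'$. Evaluate the quadratic form of $R$ at $(0,\delta^\top)^\top+R^{-1}\Theta\xi$ by each of its two block diagonalizations. This gives, path by path,

$$
\|w_\delta\|^2-\|v_\delta\|^2=\|v'\|^2-\|\mathbf N_2\xi\|^2\ge(1-\kappa_2^2)\|v'\|^2.\tag{28}
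$$

Let $\bar{\mathbb E}$ be the expectation under $\mu(d\zeta)\,\mathbb P^{(u_1^\zeta,u_2)}(d\omega)$. The pairs $(u_1^\zeta,u_2)$ satisfy (4) with a common $\ell$ and with constants of order $1+|\zeta|$. By Lemma 3.2, all the expectations below are finite.

The extra term $\xi$ multiplies the density $\mathcal E_t(\bar H\widehat x^\zeta)$ in (25) by $\exp(-\langle\int_0^t\Psi^\top Z^\top M\xi\,ds,\zeta\rangle)$ and by a factor independent of $\zeta$. Given $\mathcal Y_t$, the vector $\chi^\zeta(t)$ is therefore Gaussian with covariance $I$ and mean

$$
\beta(t):=-(\Psi(t)^\top)^{-1}\int_0^t\Psi^\top Z^\top M\xi\,ds.
$$

Consequently,

$$
\int J(u_1^\zeta,u_2)\,\mu(d\zeta)=V^*+\varepsilon+\tfrac12\bar{\mathbb E}\big[\|w_\delta+\mathbf N_1Z\beta\|^2-\|v_\delta+U\beta\|^2\big].
$$

We have $\sup_t|\xi|+\|v_\delta\|+\|w_\delta\|\le c\|v'\|$. By (10), also $\|\mathbf N_1Z\beta\|+\|U\beta\|\le c\|U\|^2\|v'\|$. Here $c$ depends only on the coefficients. By (28), the bracket is at least $(1-\kappa_2^2-c\|U\|^2)\|v'\|^2$, which is non-negative for small $\|U\|$. $\square$

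**Example 6.8.** Consider the scalar game

$$
dx=u_1dt,\quad x(0)=0,\qquad dy=fx\,dt+dW,\qquad J=\frac12\mathbb E\int_0^T\big[(u_2-x)^2-u_1^2\big]dt.
$$

Here $P=0$ and $V^*=0$ for every $T$. Moreover, $\mathbf A_1=0$, $\mathbf B_1=1$, $\mathbf N_1=-1$ and $\mathbf B_2=0$. Thus $\kappa_2=0$ and $V^-=0$. The integration operator has norm $\kappa_1=2T/\pi$, so the game has a value exactly when $T\le\pi/2$.

If $f=0$, then $\sigma_1=\kappa_1$, and $V^+=\infty$ for $T>\pi/2$. If $f\ne0$, then $\sigma_1=0$, and the substitution $\phi=fZ$ in (8) gives

$$
V^+=\frac1{2f^2}\max_{\phi\in H^1,\ \phi(0)=0}\Big\{\int_0^T\Big(\phi^2-\dot\phi^2-\frac{\phi^6}4\Big)dt-\frac{\phi(T)^4}4\Big\}.
$$

The maximum of $s^2-s^6/4$ is $4/(3\sqrt3)$, attained at $s_*=(4/3)^{1/4}$. Testing with $\phi(t)=\min\{t,s_*\}$ shows that

$$
V^+=\frac{2T}{3\sqrt3\,f^2}+O(1)\qquad\text{as }T\to\infty.
$$

## 7 Application to a duopoly problem

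### 7.1 Formulation

In the duopoly model of [18, Section 6], $x_i$ is the cash balance of Firm $i$, $u_i$ is its rate of capital injection, and $y_i$ is the log-price of its stock. We set the interest rate, expected liabilities, initial balances, targets and benchmarks to zero, as Assumption (H4) of [18] permits. For a constant $f$, we take

$$
dx_1=u_1dt,\qquad dx_2=u_2dt+dW_1,\qquad dy_1=fx_1dt+dW_1,\qquad dy_2=dW_2,\tag{29}
$$

$$
J=\frac12\mathbb E\Big\{x_2(T)^2+\int_0^Tu_2^2\,dt\Big\}-\frac12\mathbb E\Big\{x_1(T)^2+\int_0^Tu_1^2\,dt\Big\}.\tag{30}
$$

Each firm faces its own uniformly convex control problem. They are linked only through information: Firm 2 reads its cash shock $W_1$ from the stock price of Firm 1, and Firm 1 can move that price.

### 7.2 Solution

Let $\gamma(t):=(1+T-t)^{-1}$, and define $f_*\in(0,\infty)$ by

$$
f_*^2:=\inf\Big\{\frac{\dot\phi(T)^2+\|\ddot\phi\|^2}{\|\gamma\phi\|^2}:\ 0\ne\phi\in H^2(0,T),\ \phi(0)=\dot\phi(0)=0\Big\}.
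$$

**Proposition 7.1.** *In the game (29)–(30), for every $f$,*

$$
V^-=V^*=\tfrac12\log(1+T),\qquad V^+\le\tfrac12T.
$$

*We have $V^+=V^*$ if and only if $|f|\le f_*$. Moreover, $V^+\to T/2$ as $|f|\to\infty$.*

*Proof.* Here $\Sigma=0$, $D=C$, $p=0$ and $P=\operatorname{diag}(-\gamma,\gamma)$. Thus (H1), (H3) and Condition (I & II) hold, and $V^*=\frac12\int_0^T\gamma\,dt=\frac12\log(1+T)$. Furthermore, $\bar H=\operatorname{diag}(f,0)$ and

$$
\mathbf A_1=\begin{pmatrix}-\gamma&0\\-f&0\end{pmatrix},\quad\mathbf B_1=\begin{pmatrix}1\\0\end{pmatrix},\quad\mathbf N_1=(0,\gamma),
$$

$$
\mathbf A_2=\begin{pmatrix}0&0\\-f&-\gamma\end{pmatrix},\quad\mathbf B_2=\begin{pmatrix}0\\1\end{pmatrix},\quad\mathbf N_2=(-\gamma,0).
$$

In the second system, the first coordinate of $z^v$ vanishes. Hence $\kappa_2=0$ and $V^-=V^*$.

In the first system, $z^v=(\dot\phi,-f\phi)^\top$ with $v=\ddot\phi+\gamma\dot\phi$. Since $\dot\gamma=\gamma^2$ and $\gamma(T)=1$, integration by parts gives $\|v\|^2=\dot\phi(T)^2+\|\ddot\phi\|^2$. Thus $\kappa_1=|f|/f_*$, and the threshold follows from Theorem 6.3(a). The law $u_2=0$ guarantees $J\le T/2$.

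For the limit, take $\omega\in C^1[0,T]$ with $\omega(0)=0$. The one-column control $U=f^{-1}(\dot\omega+\gamma\omega+\frac12\omega^3)$ has the state $Z=(\omega/f,Z_2)^\top$, where

$$
Z_2(t)=-\int_0^t\omega(s)\exp\Big(-\frac12\int_s^t\omega^2d\tau\Big)ds.
$$

The function $Z_2$ does not depend on $f$, and $\|U\|\to0$ as $|f|\to\infty$. Therefore

$$
\liminf_{|f|\to\infty}\mathcal L_1\ge\tfrac12\|\gamma Z_2\|^2.
$$

The map $\omega\mapsto Z_2$ is continuous from $L^2$ to $C[0,T]$, so this inequality extends to all $\omega\in L^2$. The choice $\omega(t)=-(t+\varepsilon)^{-1/2}$ gives $Z_2(t)=t/\sqrt{t+\varepsilon}$. Letting $\varepsilon\downarrow0$, we obtain

$$
\liminf_{|f|\to\infty}\mathcal L_1\ge\frac12\int_0^T\frac{t\,dt}{(1+T-t)^2}=\frac12\big[T-\log(1+T)\big].
$$

The conclusion follows from (26). $\square$

If Firm 2 is told $u_1$, it recovers $W_1$ exactly and guarantees $\frac12\log(1+T)$ for every $f$. From prices alone, and for large $|f|$, it can guarantee hardly less than $T/2$, which is the cost of ignoring the prices altogether. Since $\kappa_2=0$, Proposition 6.7 also applies whenever $|f|>f_*$.

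## 8 Conclusion and further work

We have computed what the saddle points of [18] lose when the controls are not observed. Over measurable laws of linear growth, the upper value is $V^*+\mathcal L_1$ under Condition (I), and the lower value is $V^*-\mathcal L_2$ under Condition (II). When both conditions hold, the saddle value can be secured by both players from the observation alone exactly when $\kappa_1\le1$ and $\kappa_2\le1$.

Two questions are not answered here. The first is the lower value when Condition (I) holds and $R_{22}$ is positive semi-definite but not uniformly positive. The second is a formula for the outcome when both players randomize, for which Proposition 6.7 gives only a bound.
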